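\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{booktabs,times,amsfonts,amsthm,amsmath}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\NP}{\textsf{NP}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Chore division on a graph with entrances:\\ a min--max theorem for envy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores sit on the vertices of a connected graph and must be divided among $n$ agents with arbitrary monotone disutilities. Suppose that the graph has $n$ entrances, one for each share, and that every nonempty share must be connected and contain its entrance. Call a set of chores a \emph{pocket} if it cannot be reached from the entrances by $n$ disjoint paths. We prove that some such allocation is envy-free once the chores of a single pocket are disregarded, and that every pocket has to be disregarded in some instance. Hence the worst-case number of disregarded chores equals the largest size of a pocket. The same holds for equitability and for goods.

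The method also applies without entrances. For any path $Q$ of the graph, some connected allocation is envy-free up to a set separated from $Q$ by fewer than $n$ vertices. If there are at least $n$ chores and any $n$ of them can be joined to $Q$ by disjoint paths, two chores per agent suffice. On the other hand, without entrances and with $n$ part of the input, the best guarantee is \NP-hard to approximate. For $n\ge 6$, only six shapes of graph keep envy bounded under subdivision.
\end{abstract}

\section{Introduction}

Consider a hospital that has to split its rooms among several maintenance crews. Each crew comes in through its own door and should be able to reach all its rooms without crossing the area of another crew. The crews disagree about how unpleasant the rooms are, and no room may be left out. Since rooms are indivisible, some envy is usually unavoidable. The management would like to know, from the floor plan alone, how much it may have to accept.

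The floor plan can be modelled by a graph whose vertices are the chores. One source of unfairness is then easy to see. If a wing of the building lies behind a passage too narrow for all the crews, some crew will do no work there. When this wing is the only unpleasant place, everybody who works in it envies that crew. Our main result says that there is no other source of unfairness, whatever the graph, the number of crews and their monotone preferences.

\paragraph{Related work}

Connected bundles in a graph of goods were introduced by \citet{BCEIP}. \citet{BCL} studied chores and showed that exact fairness is hard to decide already on paths. They observed that the additive approximations of \citet{Suk} for paths carry over to chores. They asked about such approximations on stars, about envy-freeness up to one item (EF1), and about shares consisting of several pieces.

\citet{Bilo} characterized the graphs that guarantee connected EF1 allocations of goods for two agents and asked what happens for three or more. \citet{Bei} found the best relaxation of envy-freeness for each graph, again for two agents. On graphs with a Hamiltonian path, EF1 is attainable for any number of agents, both for goods \citep{Iga} and for chores \citep{BLV,SL}. \citet{Bous} gave graphs without a Hamiltonian path that guarantee EF1 for any number of agents with a common valuation.

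On the negative side, \citet{IZ} showed that, apart from six shapes, the subdivisions of a fixed graph force unbounded envy once the number of agents exceeds a threshold that depends on the graph. Their obstructions are cutsets that leave too many components. \citet{CZ} developed these further, and gave a small graph on which EF1 fails without such a cutset.

We measure unfairness by one set of items that all agents disregard. This follows \citet{Hoss}, who studied it for goods without constraints. Our topological lemma descends from the proof by \citet{Lov77} of the theorem, also due to \citet{Gyo}, that an $n$-connected graph can be split into $n$ connected parts with prescribed sizes and roots. The induction through the nerve theorem follows \citet{BKL}. A version of the Gy\H{o}ri--Lov\'asz theorem for one common weight function is due to \citet{Chen}. The fixed point step is a standard one in cake cutting \citep{Gale,Su}.

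\paragraph{Our contribution}

For every connected graph with prescribed entrances and every number $n$ of agents with monotone disutilities, we determine exactly which sets of chores may have to be disregarded to obtain envy-freeness or equitability. They are the sets that cannot be reached from the entrances by $n$ disjoint paths. Thus, in this model, goods and chores have the same worst case, and it is attained by identical agents with binary disutilities. The theorem also covers shares with several entrances, and so with several pieces.

The entrances may instead be allowed to move along a path. This gives a guarantee for every connected graph in the original model of \citet{BCL}. On a class that contains all $n$-connected graphs and all graphs with a Hamiltonian path and at least $n$ vertices, we improve it to two chores per agent for envy-freeness and one for equitability.

Our guarantees are exact only when the entrances or the path are prescribed, and we show that the unrestricted model behaves differently. When $n$ is part of the input, its best guarantee is \NP-hard to approximate. The threshold of \citet{IZ} is bounded by an absolute constant: six agents already rule out all but the six exceptional shapes. Finally, for three agents, subdivisions of $K_5$ admit bounded envy for every common additive disutility but not for every common monotone one. We do not give efficient algorithms for our existence theorems.

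Section~\ref{sec:model} contains the definitions. The main theorem is proved in Section~\ref{sec:all} and refined in Section~\ref{sec:small}. Section~\ref{sec:corr} presents the negative results and Section~\ref{sec:concl} lists open problems. Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
setting & envy-freeness & result\\
\midrule
any graph, prescribed frame & up to one pocket, and this is exact & Thm.~\ref{thm:main}\\
any graph, any path $Q$ in it & up to a set cut off from $Q$ by $<n$ vertices & Cor.~\ref{cor:path}\\
$m\ge n$, pockets of size $<n$ & up to two chores per agent & Thm.~\ref{thm:two}\\
subdivisions, $n\ge6$ & bounded envy for six shapes only & Thm.~\ref{thm:six}\\
subdivisions of $K_5$, $n=3$ & unbounded envy (non-additive disutility) & Thm.~\ref{thm:K5}\\
\bottomrule
\end{tabular}
\caption{Overview of the results for connected graphs and monotone disutilities}\label{tab}
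\end{table}

\section{Model}\label{sec:model}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the agents and let $G=(V,E)$ be a connected graph whose $m$ vertices are the chores. Agent $i$ has a disutility function $u_i:2^V\to\bbR_+$ with $u_i(\emptyset)=0$. It is always \emph{monotone}: $X\subseteq Y$ implies $u_i(X)\le u_i(Y)$. Additive and maximum-based disutilities are special cases. They are \emph{binary} if each single chore has disutility $0$ or $1$. A path may consist of one vertex, and disjoint paths have no common vertex.

An \emph{allocation} $\pi$ is a partition of $V$ into bundles $\pi(1),\dots,\pi(n)$, possibly empty. It is \emph{valid} if each nonempty bundle is connected. Its \emph{envy} is the maximum of $u_i(\pi(i))-u_i(\pi(j))$ over $i,j\in N$. For $D\subseteq V$ we call $\pi$
\begin{itemize}\itemsep0pt
\item \emph{envy-free up to $D$} if $u_i(\pi(i)\setminus D)\le u_i(\pi(j))$ for all $i,j$;
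\item \emph{equitable up to $D$} if $u_i(\pi(i)\setminus D)\le u_j(\pi(j))$ for all $i,j$;
\item \emph{envy-free for goods up to $D$} if $u_i(\pi(i))\ge u_i(\pi(j)\setminus D)$ for all $i,j$.
\end{itemize}
In the last criterion the $u_i$ are read as utilities. The items of $D$ are allocated like all others, and are disregarded only in the comparison. We do not require $\pi(i)\setminus D$ to be connected.

A \emph{frame} consists of nonempty sets $A_1,\dots,A_n\subseteq V$ of \emph{entrances} and a possibly empty sequence $Q$ of distinct vertices of $A_1\cap\dots\cap A_n$. A \emph{division} is a tuple $B=(B_1,\dots,B_n)$ of disjoint, possibly empty, subsets of $V$ such that
\begin{itemize}\itemsep0pt
\item each component of $G[B_j]$ contains a vertex of $A_j$; and
\item if $v\in B_j$ precedes $w\in B_l$ in $Q$, then $j\le l$.
\end{itemize}
The \emph{rest} of $B$ is $R(B)=V\setminus\bigcup_jB_j$, and $B$ is \emph{complete} if its rest is empty. An allocation \emph{respects} the frame if its bundles are, in some order, the parts of a complete division. So entrances belong to shares, and any agent may receive any share.

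Three kinds of frames matter to us.
\begin{itemize}\itemsep0pt
\item \emph{Single entrances}: $A_j=\{a_j\}$ for distinct vertices $a_j$, and $Q$ is empty.
\item \emph{Several entrances}: $|A_j|\le k$ and $Q$ is empty. Each bundle then has at most $k$ connected pieces.
\item \emph{A path frame}: $Q$ is a path of $G$ and each $A_j$ is its vertex set. Each nonempty part of a complete division meets $Q$ in a subpath, so it is connected.
\end{itemize}
In the first and third case, every allocation that respects the frame is valid.

For nonempty $I\subseteq N$, a set $X\subseteq V$ is \emph{$I$-linked} if there are disjoint paths, one for each $j\in I$, leading from $A_j$ to $X$. A \emph{pocket} is a set that is not $N$-linked. For single entrances and for path frames, Menger's theorem says that $X$ is a pocket exactly when some set of fewer than $n$ vertices meets every path from an entrance to $X$. This separating set may contain entrances and vertices of $X$.

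\begin{example}
Let $G$ be a star with $m>n$ vertices, and let $u_i(X)=|X|$ for all agents. In a valid allocation, each bundle that avoids the center has at most one chore, so the envy is at least $m-n$. Hence stars admit no bound on envy in terms of the largest disutility of a chore. Correspondingly, for every path frame the vertices outside $Q$ form a pocket.
\end{example}

\section{Arbitrary graphs}\label{sec:all}

\begin{theorem}\label{thm:main}
Fix a connected graph, a frame, and one of the three criteria of Section~\ref{sec:model}.
\begin{itemize}\itemsep0pt
\item[(a)] For all monotone $u_1,\dots,u_n$, some allocation respects the frame and satisfies the criterion up to a pocket. For equitability, agent $j$ can be given the part with entrances $A_j$.
\item[(b)] Let $P$ be a pocket, and let all agents have the binary additive, or the binary maximum-based, function that equals $1$ exactly on the items of $P$. If an allocation respects the frame and satisfies the criterion up to $D$, then $P\subseteq D$.
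\end{itemize}
Consequently, the least $h$ such that the criterion can always be met up to at most $h$ items, by an allocation respecting the frame, equals the largest size of a pocket.
\end{theorem}

With a path frame we get a statement in which no entrances are prescribed.

\begin{cor}\label{cor:path}
Let $Q$ be any path in a connected graph. For all monotone disutilities there is a valid allocation that is envy-free up to a set separated from $Q$ by fewer than $n$ vertices. The same holds for the other two criteria.
\end{cor}

Suppose that the disutilities are additive, $u_i(V)=1$, and no pocket costs any agent more than $\varepsilon$. Then the allocation given by part (a) for envy-freeness has envy at most $\varepsilon$. Averaging over the bundles also gives $u_i(\pi(i))\le 1/n+\varepsilon$.

To prove the theorem, we first show that the divisions whose rest is a pocket form a highly connected space. We then use this space in place of the simplex of cut positions in cake cutting.

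A space is \emph{$r$-connected} if it is nonempty and each continuous map into it from a sphere of dimension at most $r$ extends to the ball. Thus $(-1)$-connected means nonempty. A finite poset is regarded as the simplicial complex of its chains. We use two standard facts \citep[Theorem 10.6 and Section 11]{Bjo}.
\begin{itemize}\itemsep0pt
\item[(N)] Let a finite simplicial complex be a union of subcomplexes, such that every nonempty intersection of one or more of them is $r$-connected. The \emph{nerve} is the complex whose faces are the subfamilies with nonempty intersection. If the nerve is $r$-connected, so is the union.
\item[(S)] Let all maximal faces of a nonempty complex have $t$ elements. Suppose they can be ordered so that, whenever $f'$ precedes $f$, some $g$ preceding $f$ satisfies $f\cap f'\subseteq f\cap g$ and $|f\cap g|=t-1$. Then the complex is $(t-2)$-connected.
\end{itemize}

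Order the divisions by $B\le C$ if $B_j\subseteq C_j$ for all $j$. For nonempty $I\subseteq N$, an \emph{$I$-division} is a division with $B_j=\emptyset$ for all $j\notin I$. Let $\calP_I$ be the poset of $I$-divisions whose rest is not $I$-linked. For any $I$-division $B$, put $\calP_I(B)=\{C\in\calP_I: C\ge B\}$.

\begin{lemma}\label{lem:conn}
For every $I$-division $B$, the poset $\calP_I(B)$ is $(|I|-2)$-connected.
\end{lemma}

\begin{proof}
We use induction on $|R(B)|$. If $B\in\calP_I$, in particular if $B$ is complete, then $B$ is the least element of $\calP_I(B)$, which is therefore contractible. So assume that $R(B)$ is $I$-linked.

A \emph{move} is a pair $(v,j)\in R(B)\times I$ such that adding $v$ to $B_j$ gives a division. Let $F$ be the set of vertices that occur in moves. Every vertex of $R(B)$ on $Q$ belongs to $F$. Indeed, it is an entrance of all parts, and we can give it the index of the last covered vertex before it in $Q$, or the index $\min I$ if there is none.

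Consider a path from $A_j$, $j\in I$, to $R(B)$, and let $v$ be its first vertex in $R(B)$. Then $v\in A_j$, or $v$ has a neighbor in some $B_l$ with $l\in I$. If $v$ is not on $Q$, this gives a move. Thus $v\in F$ in all cases. Since $R(B)$ is $I$-linked, we obtain
\begin{equation}\label{eq:front}
|F|\ge|I|.
\end{equation}

Each $C\in\calP_I(B)$ differs from $B$. Take $j$ with $C_j\ne B_j$ and a path inside $C_j$ from $A_j$ to $C_j\setminus B_j$. Its first vertex $v$ outside $B_j$ lies in $R(B)$. The pair $(v,j)$ is a move, because the order condition on $Q$ is inherited from $C$. Hence $\calP_I(B)$ is the union, over all moves, of the sets
\[
\calP_{v,j}=\{C\in\calP_I(B): v\in C_j\}.
\]
These sets are closed upwards, so each chain lies in one of them.

Call a set of moves \emph{compatible} if its vertices are distinct and performing all its moves preserves the order condition on $Q$. For an incompatible set, the corresponding $\calP_{v,j}$ have empty intersection. A nonempty compatible set produces an $I$-division $B'>B$, and the intersection is $\calP_I(B')$. By induction it is $(|I|-2)$-connected, and in particular nonempty. So the nerve is the complex of compatible sets. By (N) and \eqref{eq:front}, it suffices to show that this complex is $(|F|-2)$-connected.

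Every compatible set extends to one that uses all of $F$. For a missing vertex outside $Q$ take any of its moves. For a missing vertex on $Q$ apply the rule above to the current division. So the maximal faces have $|F|$ elements, and we view them as functions $f:F\to I$.

List $F$ so that the vertices on $Q$ appear in their order, and order the maximal faces lexicographically. Let $f'$ precede $f$, and let $v$ be the first vertex where they differ, so $f'(v)<f(v)$. Obtain $g$ from $f$ by changing its value at $v$ to $f'(v)$. If $v$ is not on $Q$, then $g$ is clearly compatible. If $v$ is on $Q$, the earlier vertices of $Q$ have the same indices as under $f'$, and these are at most $f'(v)$. The later ones have indices at least $f(v)$. So $g$ is again compatible. It precedes $f$, and $f\cap g=f\setminus\{(v,f(v))\}\supseteq f\cap f'$. Now (S) applies.
\end{proof}

Let $\Delta=\{x\in\bbR_+^n:\sum_jx_j=1\}$.

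\begin{lemma}\label{lem:lottery}
There are probability distributions $\mu_x$ on $\calP_N$, depending continuously on $x\in\Delta$, such that the support of $\mu_x$ is a chain, and $B_j=\emptyset$ throughout this chain whenever $x_j=0$.
\end{lemma}

\begin{proof}
A point of the complex $\calP_I$ is a distribution supported on a chain of $\calP_I$. If $I\subseteq J$, then every $J$-linked set is $I$-linked, so $\calP_I\subseteq\calP_J$. We map the face $\Delta_I=\{x\in\Delta:x_j=0\text{ for }j\notin I\}$ into $\calP_I$, by induction on $|I|$. Lemma~\ref{lem:conn}, applied to the empty division, says that $\calP_I$ is $(|I|-2)$-connected. For $|I|=1$ choose any of its points. For larger $I$, the boundary of $\Delta_I$ is a sphere of dimension $|I|-2$ that is already mapped into $\calP_I$, so the map extends.
\end{proof}

The next lemma is the fixed point step. Its weights $b_j$ will be needed in Section~\ref{sec:small}.

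\begin{lemma}\label{lem:fix}
For $i,j\in N$, let $c_{ij}:\Delta\to\bbR_+$ be continuous and vanish whenever $x_j=0$.
\begin{itemize}\itemsep0pt
\item[(a)] There is $x$ with $c_{11}(x)=\dots=c_{nn}(x)$.
\item[(b)] Let $b\in\Delta$ be positive. There are $x$ and a nonnegative matrix $M$ with row sums $1$ and column sums $nb_j$, such that $M_{ij}>0$ implies $c_{ij}(x)=\min_lc_{il}(x)$. The same holds with $\max$ in place of $\min$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi:\Delta\to\bbR^n$ be continuous, with $\sum_j\Phi_j=0$ and with $\Phi_j(x)\ge0$ whenever $x_j=0$. We claim that $\Phi$ has a zero. Put $\Phi_j^+=\max(\Phi_j,0)$ and $s=\sum_j\Phi_j^+$. By Brouwer's theorem, the map $x\mapsto(x+\Phi^+(x))/(1+s(x))$ has a fixed point, where $s(x)x_j=\Phi^+_j(x)$ for all $j$. If $\Phi(x)\ne0$, then $s(x)>0$ and $\Phi_j(x)<0$ for some $j$. This gives $x_j=0$, a contradiction.

For (a), take $\Phi_j=\frac1n\sum_lc_{ll}-c_{jj}$. For (b) and $t>0$, take
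\[
M^t_{ij}(x)=\frac{b_je^{-tc_{ij}(x)}}{\sum_lb_le^{-tc_{il}(x)}},\qquad \Phi_j=\sum_iM^t_{ij}-nb_j .
\]
If $x_j=0$, then $M^t_{ij}(x)\ge b_j$, so $\Phi$ has a zero $x^t$. Any limit point of $(x^t,M^t(x^t))$ as $t\to\infty$ is as required. For the maximum, replace $-t$ by $t$ and $\Phi$ by $-\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $c_{ij}(x)$ be the expectation of $u_i(B_j)$ under $\mu_x$. These functions satisfy the assumptions of Lemma~\ref{lem:fix}.

For a given $x$, let $B^-$ and $B^+$ be the least and the greatest division in the support of $\mu_x$. The set $D=R(B^-)$ is a pocket. Since $G$ is connected, the argument for \eqref{eq:front} shows that every incomplete division has a move. So $B^+$ extends to a complete division $C$. We have $C_j\setminus D=B^-_j$, and monotonicity gives
\begin{equation}\label{eq:sand}
u_i(C_j\setminus D)\le c_{ij}(x)\le u_i(C_j)\qquad\text{for all }i,j.
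\end{equation}

For equitability, take $x$ from Lemma~\ref{lem:fix}(a) and put $\pi(j)=C_j$. For envy-freeness, use Lemma~\ref{lem:fix}(b) with $b_j=1/n$. The matrix $M$ is doubly stochastic, so its support contains a permutation $\sigma$. With $\pi(i)=C_{\sigma(i)}$ we get
\[
u_i(\pi(i)\setminus D)\le c_{i\sigma(i)}(x)\le c_{i\sigma(j)}(x)\le u_i(\pi(j)).
\]
For goods, the version with the maximum gives
\[
u_i(\pi(i))\ge c_{i\sigma(i)}(x)\ge c_{i\sigma(j)}(x)\ge u_i(\pi(j)\setminus D).
\]

(b) If all parts of a complete division met $P$, they would contain paths showing that $P$ is $N$-linked. So some bundle has value $0$. For identical agents, each of the three criteria then says that every set $\pi(i)\setminus D$ has value $0$. Hence $P\subseteq D$.
\end{proof}

\section{Graphs with small pockets}\label{sec:small}

Every set of fewer than $n$ vertices is a pocket. If there are no others, Theorem~\ref{thm:main} disregards at most $n-1$ chores, but they might all belong to one agent. We now spread them out. The idea is to find a fixed point at which each part enters at most two equations. For generic data, a third varying chore in one part would leave too few variables for the remaining equations.

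\begin{theorem}\label{thm:two}
Suppose that $m\ge n$ and that every pocket of the frame has fewer than $n$ vertices. Then in Theorem~\ref{thm:main}(a) we may require that the pocket contains at most two items of each bundle. For equitability, one item suffices.
\end{theorem}

\begin{proof}
Add $1$ to $u_i(X)$ for all $i$ and all nonempty $X$. This preserves monotonicity, and any inequality $u_i(X)\le u_l(Y)$ for the new functions also holds for the old ones. Define $c_{ij}$ as before. Now $c_{ij}(x)=0$ exactly when part $j$ is empty throughout the support of $\mu_x$. This cannot happen for all $j$, because $V$ is not a pocket.

We treat envy-freeness for chores first. Fix $\eta>0$ such that $u_i(X)\le(1+\eta)u_l(Y)$ always implies $u_i(X)\le u_l(Y)$. Let $\theta\in(1,1+\eta)^{n\times n}$, to be chosen below. Apply Lemma~\ref{lem:fix}(b) to the functions $\theta_{ij}c_{ij}$ with $b=(1,n+1,\dots,n+1)/n^2$, and multiply the matrix by $n$. We obtain $x$ and a nonnegative matrix with row sums $n$ and column sums $1,n+1,\dots,n+1$. It is supported on pairs $(i,j)$ with
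\begin{equation}\label{eq:tight}
\theta_{ij}c_{ij}(x)=\lambda_i,\qquad\text{where }\lambda_i=\min_l\theta_{il}c_{il}(x).
\end{equation}

Choose an extreme point of the set of such matrices. Its support $T$, seen as a bipartite graph on rows and columns, is a forest. A component that avoids column $1$ and has $\alpha$ rows and $\beta$ columns would satisfy $n\alpha=(n+1)\beta$ with $1\le\alpha\le n$, which is impossible. So $T$ is a spanning tree, with $2n-1$ edges. No entry exceeds $n$, so every column other than the first has degree at least $2$. By counting edges, these degrees equal $2$ and column $1$ has degree $1$. Root $T$ at column $1$. Each column then has exactly one child, so sending each row $i$ to its parent $\sigma(i)$ defines a permutation.

If some $\lambda_i$ were $0$, then \eqref{eq:tight} and the connectedness of $T$ would make all parts empty. Hence $c_{ij}(x)>0$ on $T$.

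Let part $j$ take $f_j+1$ different values along the support of $\mu_x$. The vector $(c_{ij}(x))_{(i,j)\in T}$ lies in an affine space $Z$, namely the product over $j$ of the affine hulls of the vectors $(u_i(B_j))_{i:(i,j)\in T}$, with $B$ in the support. This space depends only on the support and on $T$, and $\dim Z\le\sum_j\min(f_j,2)$. By \eqref{eq:tight}, the vector $(\theta_{ij})_{(i,j)\in T}\in\bbR^{2n-1}$ lies in the image of the smooth map
\[
(\lambda,z)\mapsto(\lambda_i/z_{ij})_{(i,j)\in T},\qquad \lambda\in\bbR^n,\ z\in Z,\ z>0 .
\]
If $\dim Z<n-1$, this image has measure zero. There are finitely many chains and trees, so we can choose $\theta$ in advance to avoid all these null sets. Then $\sum_j\min(f_j,2)\ge n-1$.

Take $C$ and $D$ as in \eqref{eq:sand} and put $d_j=|C_j\cap D|$. Since $d_j\ge f_j$,
\[
n-1\le\sum_j\min(d_j,2)\le\sum_jd_j=|D|\le n-1 .
\]
So $d_j\le2$ for all $j$. By \eqref{eq:sand}, \eqref{eq:tight} and the choice of $\eta$, the allocation $\pi(i)=C_{\sigma(i)}$ is envy-free up to $D$. For goods, replace the minimum by the maximum.

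For equitability, Lemma~\ref{lem:fix}(a) gives $\theta_{jj}c_{jj}(x)=\lambda>0$ for all $j$. The same argument, now with $n$ equations and a single parameter $\lambda$, shows that $\sum_j\min(f_j,1)\ge n-1$ for generic $\theta$. Hence $d_j\le1$.
\end{proof}

\begin{cor}\label{cor:two}
Let $m\ge n$, and let $G$ have a path $Q$ to which any $n$ vertices can be joined by disjoint paths. For all monotone disutilities there is a valid allocation that is envy-free up to two chores per agent, and one that is equitable up to one chore per agent.
\end{cor}

In an $n$-connected graph, any path on $n$ vertices can serve as $Q$. A Hamiltonian path also qualifies, although for envy-freeness the EF1 results cited in the introduction give a better bound per agent in that case. Further examples arise from a path by adding any number of vertices, each with at least $n$ neighbors on it. Such a graph can have cut vertices and be far from having a Hamiltonian path.

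The next result applies to sparse graphs as well. Its proof is a standard uncrossing argument.

\begin{theorem}\label{thm:giant}
Suppose that $m>3q$ and that deleting any set of fewer than $n$ vertices from $G$ leaves a component with at least $m-q$ vertices. Then for all monotone functions and each of the three criteria, some valid allocation satisfies the criterion up to at most $q$ items.
\end{theorem}

\begin{proof}
For $|S|<n$, let $K(S)$ be the large component of $G-S$. Say that $S$ \emph{shields} $A$ if $A\cap K(S)=\emptyset$. It suffices to find $n$ vertices that no set of fewer than $n$ vertices shields. Indeed, take them as single entrances. If $S$ separates a pocket from them and $|S|<n$, then $K(S)$ contains an entrance. So the pocket avoids $K(S)$ and has at most $q$ vertices.

Write $\Gamma(X)$ for the set of neighbors of $X$ outside $X$. If $|X|>q$ and $|\Gamma(X)|<n$, then $K(\Gamma(X))\subseteq X$.

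Suppose that $|A|=k<n$ and that no set of fewer than $k$ vertices shields $A$. This holds for $A=\emptyset$. Among the $k$-element sets that shield $A$, such as $A$ itself, choose $S$ with $K=K(S)$ smallest, and pick $a\in K$. Assume that some $S'$ with $|S'|\le k$ shields $A\cup\{a\}$, and put $K'=K(S')$. By submodularity,
\[
|\Gamma(K\cap K')|+|\Gamma(K\cup K')|\le|\Gamma(K)|+|\Gamma(K')|\le2k .
\]
We have $|\Gamma(K\cup K')|\ge k$, as otherwise this set would shield $A$. So $|\Gamma(K\cap K')|\le k$. Since $|K\cap K'|\ge m-2q>q$, the set $\Gamma(K\cap K')$ shields $A$, and its large component lies in $K\setminus\{a\}$. This contradicts the choice of $S$. So we may add $a$ to $A$ and continue.
\end{proof}

\section{Graphs with long corridors}\label{sec:corr}

In this section all valid allocations are allowed. The agents in our counterexamples are identical, so the lower bounds hold for goods and for equitability too. A \emph{corridor} is a path all of whose vertices have degree at most $2$ in $G$.

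\subsection{Many agents}

We use the following theorem of \citet{Lov70}. If every $k\ge1$ members of a finite family of sets have at least $k+1$ elements in their union, then one can choose a pair from each member so that the pairs are the distinct edges of a forest.

\begin{lemma}\label{lem:corr}
Let $S_1,\dots,S_{n+1}$ be disjoint corridors with $L$ vertices each, such that no path of $G$ meets all of them. Let the common disutility of a bundle be its number of vertices in these corridors. Then every valid allocation has envy at least $L/n$.
\end{lemma}

\begin{proof}
The average disutility of a bundle is $L+L/n$. Suppose that the envy is less than $L/n$. Then each bundle has disutility greater than $L$, so any $k$ bundles meet at least $k+1$ corridors. Hence we can choose for each bundle two corridors that it meets, so that the $n$ pairs form a spanning tree on the corridors.

Inside each bundle take a shortest path between its two corridors. This path meets no third corridor. Otherwise it would contain that corridor entirely, no other bundle would meet the corridor, and the tree would miss it. The $n$ paths are disjoint and end at end vertices of corridors, so the tree has maximum degree at most $2$. Joining the paths through the corridors gives a path of $G$ that meets all corridors, a contradiction.
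\end{proof}

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<1$. Given a connected graph $G$ and a number $n$ of agents, it is \NP-hard to distinguish between the following cases.
\begin{itemize}\itemsep0pt
\item[(i)] $G$ has a Hamiltonian path. In particular, for all monotone disutilities some valid allocation is envy-free up to $n-1$ chores, at most two per agent.
\item[(ii)] For some common binary additive disutility, every valid allocation has envy at least $m^{1-\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from the problem of deciding whether a digraph has a Hamiltonian path from $s$ to $t$ \citep{GJ}. Let the digraph have $n+1\ge3$ vertices. We may assume that no arc enters $s$ or leaves $t$, and that the underlying graph is connected.

Replace each vertex $v$ by a path $S_v$ on $L=n^r$ vertices, where $r\ge3$ is a constant. For $v\ne s$ attach a new vertex $v^-$ to its first vertex. For $v\ne t$ attach a new vertex $v^+$ to its last vertex. Replace each arc $vw$ by the edge $v^+w^-$.

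A Hamiltonian path from $s$ to $t$ gives a Hamiltonian path of $G$, and Theorem~\ref{thm:two} applies to its path frame. Conversely, a path of $G$ that meets all the $S_v$ has its ends in $S_s$ and $S_t$. It therefore traverses every other $S_v$ between $v^-$ and $v^+$, and yields a Hamiltonian path from $s$ to $t$. So in a no-instance, Lemma~\ref{lem:corr} forces envy at least $n^{r-1}$. As $m\le n^{r+2}$, this is at least $m^{1-\varepsilon}$ when $r$ is large enough.
\end{proof}

With a prescribed frame, a large pocket is an efficiently checkable certificate that many chores may have to be disregarded. By Theorem~\ref{thm:hard}, the unrestricted model has no such certificates in general, unless $\NP=\textsf{coNP}$.

A \emph{shape} is a connected multigraph with at least one edge that either is a single loop or has no vertex of degree $2$. We consider only those subdivisions that are simple graphs. Six shapes are \emph{exceptional}: an edge, a loop, a loop with a pendant edge, two loops at one vertex, two loops joined by an edge, and three parallel edges. All their subdivisions have Hamiltonian paths \citep{IZ}.

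The next proof uses the fact that every other shape has seven points that lie on no common arc. This is due to \citet{EGM}, and we include the short argument.

\begin{theorem}\label{thm:six}
Let $n\ge6$ and let $H$ be a shape. If $H$ is exceptional, then on each subdivision, and for all monotone disutilities, some valid allocation is envy-free up to $n-1$ chores. Otherwise, for every $c$, some subdivision has a common binary additive disutility under which every valid allocation has envy greater than $c$.
\end{theorem}

\begin{proof}
The first claim follows from Corollary~\ref{cor:path}. For the second, give a vertex of degree $d\ge3$ the \emph{excess} $d-2$, and give a leaf the excess $1$. The shapes with total excess at most $2$ are exactly the exceptional ones, so $H$ has total excess at least $3$.

Place a corridor with $(n+1)L$ new vertices on each edge of $H$. It is attached to the original vertices by two edges, its \emph{links}. Suppose that a path meets this corridor. If it misses one of the links, it has an end in the corridor. If it misses both, it has both ends there. A leaf on the path is also an end. So, over all corridors that the path meets,
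\begin{equation}\label{eq:ends}
\text{(number of missed links)}+\text{(number of leaves on the path)}\le2 .
\end{equation}

We find at most seven corridors that no path meets simultaneously. Suppose first that the vertices of degree at least $3$ have total excess at most $2$. Then $H$ has at most six edges, and we take all corridors. For a path meeting them all, each vertex contributes at least its excess to \eqref{eq:ends}, which is impossible.

Otherwise, note that the vertices of degree at least $3$ induce a connected subgraph of $H$. Choose $k\le3$ of them, joined by a tree with $k-1$ edges, with total excess at least $3$. Select $2k+3$ links at these vertices, at least three at each, including both links of every tree edge. They belong to at most $(2k+3)-(k-1)\le7$ corridors. A path uses at most $2k$ of the selected links, so by \eqref{eq:ends} it cannot meet all these corridors.

Since $n+1\ge7$, we can choose $n+1$ disjoint subcorridors with $L$ vertices each, at least one in each corridor found. Now apply Lemma~\ref{lem:corr} with $L>cn$.
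\end{proof}

\subsection{Three agents}

In Theorem~\ref{thm:main}, identical additive agents are a worst case. The same is true for the question of which graphs guarantee EF1 to two agents \citep{Bilo}. For three agents without a frame, this fails by an unbounded margin.

\begin{theorem}\label{thm:K5}
Let $n=3$, and let $G$ arise from $K_5$ by placing a corridor with $3L$ vertices on each edge.
\begin{itemize}\itemsep0pt
\item[(a)] There is a common monotone disutility, which each chore raises by at most $1$, under which every valid allocation has envy at least $L/2$.
\item[(b)] For every common additive disutility with values at most $1$ on single chores, some valid allocation has envy at most $14$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $X\subseteq V$, let $H_t(X)$ consist of the edges of $K_5$ whose corridors have at least $t$ vertices in $X$. Let $\tau$ denote the smallest size of a vertex cover, and put
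\[
u(X)=\sum_{t=1}^L\tau(H_t(X)).
\]
Adding a chore adds at most one edge to one of these graphs, so it raises $u$ by $0$ or $1$.

In a valid allocation, some bundle contains at most one of the five original vertices. By connectedness, all edges whose corridors it meets have a common end, so its disutility is at most $L$. On the other hand, each corridor has at least $L$ vertices in some bundle. Hence for each $t\le L$ the three graphs $H_t(\pi(i))$ cover $K_5$. As $\tau(K_5)=4$, the three disutilities sum to at least $4L$. So one of the other two bundles has disutility at least $3L/2$.

(b) Let the weight of an edge of $K_5$ be the disutility of its corridor, and let $W$ be the total weight.

Suppose first that some edge weighs more than $W/3$. Give one agent the shortest initial segment of its corridor with disutility at least $W/3$. What remains is a $2$-connected graph, possibly with a pendant path. Its vertices can be ordered so that all prefixes and all suffixes are connected \citep{LEC}. Split this order into two bundles whose disutilities differ by at most $1$. All three disutilities then lie between $W/3-1$ and $W/3+3$.

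Now let every edge weigh at most $W/3$. Choose a vertex $a$ whose edges weigh at least $2W/5$ in total. Call an edge $vw$ of $K_5-a$ \emph{heavy} if the triangle $avw$ weighs more than $2W/3$. Suppose that each of the three perfect matchings of $K_5-a$ has a heavy edge. These three edges form a triangle or a star, and the weights of their triangles with $a$ sum to more than $2W$. But in the first case no edge is counted more than twice, and in the second case the sum is at most $W+2W/3$. So some perfect matching $\{bc,de\}$ has no heavy edge.

Give the three agents the vertex sets $\{a\}$, $\{b,c\}$ and $\{d,e\}$. The edges spanned by any $k$ of these sets weigh at most $kW/3$. By the max-flow min-cut theorem, the weight of each edge can be shared between the owners of its ends so that everybody gets $W/3$. Cut each shared corridor accordingly, with an error of at most $1$. An agent is involved in at most six shared corridors and owns at most two original vertices. So her disutility lies between $W/3-6$ and $W/3+8$.
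\end{proof}

Deleting at most two vertices from this graph leaves at most two components. More generally, by part (b), no obstruction witnessed by a common additive disutility can account for part (a).

\section{Conclusion and open problems}\label{sec:concl}

Once a frame is fixed, the worst case of connected fair division with monotone preferences is described exactly by disjoint paths, for chores and goods alike. Choosing the frame freely gives guarantees for valid allocations on every connected graph. Section~\ref{sec:corr} shows that an equally simple exact description should not be expected there.

Several questions remain. Can the allocations of Theorem~\ref{thm:main} be found in polynomial time for additive disutilities? When pockets are large, how evenly can the disregarded chores be spread among the agents? Does a hardness result like Theorem~\ref{thm:hard} hold for a fixed number of agents? Finally, Theorem~\ref{thm:six} leaves open the full list of shapes with bounded envy for three, four and five agents.

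\begin{thebibliography}{99}\small

\bibitem[Bei et~al.(2022)]{Bei} X.~Bei, A.~Igarashi, X.~Lu and W.~Suksompong. The price of connectivity in fair division. \emph{SIAM J. Discrete Math.} 36, 2022.

\bibitem[Bil\`o et~al.(2022)]{Bilo} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games Econ. Behav.} 131, 2022.

\bibitem[Bil\`o et~al.(2026)]{BLV} V.~Bil\`o, M.~Loebl and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. \emph{AAAI}, 2026.

\bibitem[Bj\"orner(1995)]{Bjo} A.~Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}. Elsevier, 1995.

\bibitem[Bj\"orner et~al.(1985)]{BKL} A.~Bj\"orner, B.~Korte and L.~Lov\'asz. Homotopy properties of greedoids. \emph{Adv. Appl. Math.} 6, 1985.

\bibitem[Bousquet et~al.(2026)]{Bous} N.~Bousquet, F.~Connor, A.~Totschnig and S.~Zeitoun. Fair division of graphs: beyond traceability. arXiv:2608.29902, 2026.

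\bibitem[Bouveret et~al.(2017)]{BCEIP} S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi and D.~Peters. Fair division of a graph. \emph{IJCAI}, 2017.

\bibitem[Bouveret et~al.(2018)]{BCL} S.~Bouveret, K.~Cechl\'arov\'a and J.~Lesca. Chore division on a graph. arXiv:1812.01856, 2018.

\bibitem[Chen et~al.(2007)]{Chen} J.~Chen, R.~Kleinberg, L.~Lov\'asz, R.~Rajaraman, R.~Sundaram and A.~Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. \emph{J. ACM} 54, 2007.

\bibitem[Chen and Zwicker(2024)]{CZ} J.~Chen and W.~S. Zwicker. Cutsets and EF1 fair division of graphs. \emph{AAMAS}, 2024.

\bibitem[Espinoza et~al.(2013)]{EGM} B.~Espinoza, P.~Gartside and A.~Mamatelashvili. $n$-arc connected spaces. \emph{Colloq. Math.} 130, 2013.

\bibitem[Gale(1984)]{Gale} D.~Gale. Equilibrium in a discrete exchange economy with money. \emph{Int. J. Game Theory} 13, 1984.

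\bibitem[Garey and Johnson(1979)]{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Gy\H{o}ri(1978)]{Gyo} E.~Gy\H{o}ri. On division of graphs to connected subgraphs. In \emph{Combinatorics (Keszthely, 1976)}. North-Holland, 1978.

\bibitem[Hosseini et~al.(2020)]{Hoss} H.~Hosseini, S.~Sikdar, R.~Vaish, H.~Wang and L.~Xia. Fair division through information withholding. \emph{AAAI}, 2020.

\bibitem[Igarashi(2023)]{Iga} A.~Igarashi. How to cut a discrete cake fairly. \emph{AAAI}, 2023.

\bibitem[Igarashi and Zwicker(2024)]{IZ} A.~Igarashi and W.~S. Zwicker. Fair division of graphs and of tangled cakes. \emph{Math. Program.} 203, 2024.

\bibitem[Lempel et~al.(1967)]{LEC} A.~Lempel, S.~Even and I.~Cederbaum. An algorithm for planarity testing of graphs. In \emph{Theory of Graphs}. Gordon and Breach, 1967.

\bibitem[Lov\'asz(1970)]{Lov70} L.~Lov\'asz. A generalization of K\H{o}nig's theorem. \emph{Acta Math. Acad. Sci. Hungar.} 21, 1970.

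\bibitem[Lov\'asz(1977)]{Lov77} L.~Lov\'asz. A homology theory for spanning trees of a graph. \emph{Acta Math. Acad. Sci. Hungar.} 30, 1977.

\bibitem[Su(1999)]{Su} F.~E. Su. Rental harmony: Sperner's lemma in fair division. \emph{Amer. Math. Monthly} 106, 1999.

\bibitem[Suksompong(2019)]{Suk} W.~Suksompong. Fairly allocating contiguous blocks of indivisible items. \emph{Discrete Appl. Math.} 260, 2019.

\bibitem[Sun and Li(2026)]{SL} A.~Sun and B.~Li. Connected EF1 allocations exist in discrete chore cutting. arXiv:2609.32545, 2026.

\end{thebibliography}

\end{document}
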